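# Continuous Dimensionality Reduction for Moving Points in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions the Johnson-Lindenstrauss lemma needs when its output must depend continuously on its input. If $n$ distinct points depend continuously on $\psi$ parameters, then a continuously varying linear map into $\psi+O(\varepsilon^{-2}\log n)$ dimensions preserves all their distances within a factor $1+\varepsilon$. Nothing else is assumed about the motion, and both terms are necessary. If only the distances between the image points must vary continuously, then $\sqrt\psi$ takes the place of $\psi$. We also consider a single continuous rule that treats all $n$-point sets. No such rule for coordinates can use fewer than $n-1$ dimensions, whatever its distortion. For distances the answer is $\sqrt n$, up to polylogarithmic factors.

## 1 Introduction

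The Johnson-Lindenstrauss (JL) lemma [16] maps any $n$ points of a Euclidean space into $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. This dimension is optimal for $\varepsilon\ge n^{-0.49}$ [17]; see [15] for the remaining range. When the points move, one can apply the lemma to each snapshot, but the image points will then jump.

Agarwal, Har-Peled, and Yu [1] asked for a reduction that keeps the smoothness of time-varying data. They showed that a fixed random projection into $O(\varepsilon^{-2}\log(n\omega/\varepsilon))$ dimensions works at all times if the motion has winding degree $\omega$. There are similar results for rectifiable trajectories [13], and for manifolds of bounded volume and reach or curvature [2, 8]. Recently, Ebbens, Lu, and Munteanu [11] obtained $O(\varepsilon^{-2}(\psi+\log(nm)))$ dimensions for $n$ piecewise linear surfaces with $\psi$ parameters and $m$ pieces. All of these bounds grow with the complexity of the motion. For a fixed linear map this is unavoidable, since the difference of two points can move into its kernel.

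In this paper we let the map move with the data, and ask what continuity itself costs. There are two natural requirements. One may ask that the *coordinates* of the image points be continuous. One may also ask only that their *shape*, meaning their pairwise distances, be continuous. The latter suffices whenever the output is used in a way that is invariant under rigid motions. The two requirements have very different costs.

**Our results.** In Section 3 we show that every collision-free continuous motion with $\psi$ parameters has a continuous linear $(1+\varepsilon)$-embedding into $\psi+O(\varepsilon^{-2}\log n)$ dimensions. A parameter thus costs one dimension, rather than $\varepsilon^{-2}$, and the complexity of the motion costs nothing. The reason is that the space of JL maps of a point set is highly connected, which we prove by Morse theory.

In Section 4 we show that $O(\sqrt\psi\log(2/\varepsilon)+\varepsilon^{-2}\log n)$ dimensions suffice for continuous shapes.

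In Section 5 we remove the bound on the number of parameters. For fixed $\varepsilon$, one continuous map sends every $n$-point Euclidean metric, with distortion $1+\varepsilon$, to a Euclidean metric of dimension $\sqrt n\,\log^{2+o(1)}n$. These metrics have about $n^2/2$ parameters, so the result of Section 4 alone gives nothing. We show that they can be continuously and approximately encoded by $n\log^{4+o(1)}n$ parameters.

Finally, Section 6 gives lower bounds. For any distortion, continuous coordinates need $\min\{\psi+1,n-1\}$ dimensions, and continuous shapes need $\Omega(\sqrt{\min\{\psi,n\}})$. For fixed distortion below $\sqrt2$, the second bound improves to $\Omega(\sqrt{\min\{\psi,n\log n\}})$. Hence the optimal dimension for coordinates is
$$\Theta(\min\{n,\ \psi+\varepsilon^{-2}\log n\})\qquad(n^{-0.49}\le\varepsilon<1).$$
For shapes, with fixed distortion in $(1,\sqrt2)$, it is $\Theta(\sqrt\psi+\log n)$ when $\psi\le n\log n$, and $\sqrt n\,\log^{\Theta(1)}n$ for all larger $\psi$.

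**Related techniques.** Our Hessian estimate follows the analyses of low-rank factorizations of semidefinite programs [6, 18]. JL maps have also been obtained from second-order stationary points, by optimizing over Gaussian distributions [21]. Those works exclude bad local optima, whereas we count the descent directions at each bad critical point. The passage from such a count to connectivity is classical [19]. The term $\psi$ parallels the embedding of a vector bundle into a trivial one, and the square root recalls the rank bound of Barvinok [4]. Section 5 borrows two ideas: the construction of continuous encoders by applying the JL lemma to a net [9], and the local use of the Mazur map [3]. Compression of metrics without continuity is studied in [14]. Topological obstructions to continuous canonical coordinates appear in [10].

## 2 Preliminaries

**Parameter spaces.** A *parameter space* is a separable metric space $T$, and $\dim T$ is its covering dimension. For example, a $\psi$-dimensional manifold or polyhedron has dimension $\psi$. We use the following facts [12].

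- If $\dim T\le\psi$, then every open cover of $T$ has a locally finite open refinement in which each point lies in at most $\psi+1$ sets.
- Passing to a subspace does not increase the dimension, and $\dim(T\times\mathbb R^j)\le\dim T+j$.
- A countable union of closed subsets of dimension at most $\psi$ has dimension at most $\psi$.

**Embeddings.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $n\ge3$ and $0<\varepsilon<1$. A *$\psi$-parameter motion* consists of continuous maps $p_1,\dots,p_n:T\to\mathbb R^d$, where $\dim T\le\psi$ and the points $p_i(t)$ are distinct for every $t$.

**Definition 1.** Let $q_1,\dots,q_n:T\to\mathbb R^k$ satisfy, for all $i,j,t$,
$$\|p_i(t)-p_j(t)\|\le\|q_i(t)-q_j(t)\|\le D\,\|p_i(t)-p_j(t)\|.$$
These maps form a *continuous $D$-embedding* if each $q_i$ is continuous. They form a *shape $D$-embedding* if each function $\|q_i(t)-q_j(t)\|$ is continuous.

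Let $\mathcal E_n$ be the space of Euclidean metrics on $\{1,\dots,n\}$. A metric $\Delta$ is Euclidean exactly when the matrix
$$\big(\tfrac12(\Delta_{in}^2+\Delta_{jn}^2-\Delta_{ij}^2)\big)_{i,j<n}$$
is positive semidefinite (PSD). In particular, squared Euclidean metrics form a convex set. The columns of the square root of this matrix, together with the origin, realize $\Delta$ in $\mathbb R^{n-1}$ and depend continuously on $\Delta$. We call this the *universal motion*. An embedding of the universal motion yields an embedding of every motion, so $n-1$ dimensions always suffice.

**Lemma 1 (JL Lemma, [16]).** *Any $n$ points in a Euclidean space embed into $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$.*

**Morse theory.** The *index* of a critical point is the number of negative eigenvalues of the Hessian there.

**Lemma 2.** *Let $f$ be a smooth function on a Euclidean space, with $f(x)\ge\nu\|x\|^2$ for some $\nu>0$. Suppose that every critical point with $f\ge b$ has index at least $\psi+1$. Let $0\le j\le\psi$ and $0<\eta<1$. Then every continuous map from the boundary of a $j$-simplex into $\{f\le b\}$ extends to a map from the simplex into $\{f\le b+\eta\}$.*

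For $j=0$, the lemma says that $\{f\le b+\eta\}$ is nonempty.

**Proof:** Take any continuous extension. Its image lies in $\{f\le c\}$ for some $c>b+1$. Let $g$ be $f$ plus a small generic linear function. Then $g$ is a proper Morse function, and $|g-f|\le\eta/3$ on $\{f\le c\}\cup\{g\le c+1\}$. If the perturbation is small enough, all critical points of $g$ with $b\le g\le c+1$ have index at least $\psi+1$. Otherwise a limit of such points would contradict the hypothesis.

Choose regular values $b'\in[b+\eta/3,b+2\eta/3]$ and $c'\in[c+\eta/3,c+1]$ of $g$. Up to homotopy, $\{g\le c'\}$ is obtained from $\{g\le b'\}$ by attaching cells of dimension at least $\psi+1$ [19, §3]. Hence the extension can be deformed into $\{g\le b'\}\subseteq\{f\le b+\eta\}$ with its boundary fixed. $\square$

## 3 Embedding of Points Moving with Several Parameters

Let $v_1,\dots,v_N\in\mathbb R^d$ have norm at most one. We define a potential whose small values give JL maps for these vectors. Its variables are a $k\times d$ matrix $A$ and an $m\times d$ matrix $B$. The matrix $B$ is needed only for Section 4, and $m=0$ is allowed.

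Fix $\theta\ge1$, and set
$$\lambda=\frac{\ln(2N)}{\varepsilon},\qquad\nu=\frac\varepsilon d,\qquad\mu=\frac\varepsilon\theta,\qquad\kappa=\frac{5\ln(2N)}{\varepsilon^2}.$$
Define the errors $e_i=\|Av_i\|^2+\|Bv_i\|^2-\|v_i\|^2$ and the potential
$$f(A,B)=\frac1\lambda\ln\sum_{i=1}^N\big(e^{\lambda e_i}+e^{-\lambda e_i}\big)+\nu\|A\|_F^2+(\nu+\mu)\|B\|_F^2 .$$
Its first term is at least $\max_i|e_i|$.

**Lemma 3.** *Let $k>\kappa$. At a critical point with $f\ge4\varepsilon$, the index is at least $k-\kappa$. It is also at least $\min\{\theta(k-\kappa),\,m-N\}$.*

**Proof:** Let $\pi_i^\pm$ be the $2N$ probabilities proportional to $e^{\pm\lambda e_i}$. Put
$$\pi_i=\pi_i^++\pi_i^-,\qquad w_i=\pi_i^+-\pi_i^-,\qquad W=\sum_iw_iv_iv_i^{\top}+\nu I .$$
Let $P=\nu\|A\|_F^2+(\nu+\mu)\|B\|_F^2$. The entropy of $(\pi_i^\pm)$ is at most $\ln(2N)$, so
$$f\le\sum_iw_ie_i+P+\varepsilon.\tag{1}$$

At a critical point, $AW=0$ and $B(W+\mu I)=0$. Therefore
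$$0=\operatorname{tr}(AWA^\top)+\operatorname{tr}\big(B(W+\mu I)B^\top\big)=\sum_iw_ie_i+P+\operatorname{tr}W-\varepsilon .$$
By (1), $\operatorname{tr}W\le2\varepsilon-f\le-f/2$. Let $s$ be the sum of the absolute values of the negative eigenvalues of $W$, and let $s_1$ be the largest of them. Then
$$s\ge f/2\ge2\varepsilon.\tag{2}$$

Differentiate $f$ twice in a direction $(H,K)$. The logarithm contributes a variance, which we bound by the second moment. This gives
$$\tfrac12f''\le\operatorname{tr}(HWH^\top)+\operatorname{tr}\big(K(W+\mu I)K^\top\big)+2\lambda\sum_i\pi_i\big(\langle Av_i,Hv_i\rangle+\langle Bv_i,Kv_i\rangle\big)^2.\tag{3}$$

Restrict the right side of (3) to $K=0$ and to matrices $H$ whose rows lie in the negative eigenspace of $W$. All eigenvalues of this quadratic form are at least $-s_1$. Since $\|Av_i\|^2\le1+e_i\le1+f$, its trace is at most
$$-ks+2\lambda\sum_i\pi_i\|Av_i\|^2\|v_i\|^2\ \le\ -ks+2\lambda(1+f)\ \le\ -(k-\kappa)s .$$
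The last step uses $1+f\le5s/(2\varepsilon)$, which follows from (2). Hence the index is at least
$$(k-\kappa)\,s/s_1\ \ge\ k-\kappa.$$

If $s_1\le\mu$, then $s/s_1\ge\theta$ by (2), and the second claim follows. If $s_1>\mu$, let $z$ be a unit eigenvector of $W$ with eigenvalue $-s_1$. Take $H=0$ and $K=yz^\top$, where $y\in\mathbb R^m$ is orthogonal to all $Bv_i$. The right side of (3) is then $(\mu-s_1)\|y\|^2$. So the index is at least $m-N$. $\square$

**Lemma 4.** *Let $\dim T\le\psi$, and let $v_1,\dots,v_N$ be continuous maps from $T$ to the unit ball of $\mathbb R^d$.*

*(a) If $k\ge\kappa+\psi+1$, there is a continuous $k\times d$ matrix $A(t)$ with $\big|\|Av_i\|^2-\|v_i\|^2\big|\le5\varepsilon$ for all $i,t$.*

*(b) If $\theta(k-\kappa)\ge\psi+1$, there are a continuous $k\times d$ matrix $A(t)$ and a continuous PSD matrix $Z(t)$ such that, for all $i,t$,*
$$\operatorname{tr}Z\le5\theta\qquad\text{and}\qquad\big|\|Av_i\|^2+v_i^\top Zv_i-\|v_i\|^2\big|\le5\varepsilon .$$

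**Proof:** Take $m=0$ in (a) and $m=N+\psi+1$ in (b). Let $f_t$ be the potential of the vectors $v_i(t)$. By Lemma 3, its critical points with $f_t\ge4\varepsilon$ have index at least $\psi+1$. It suffices to find continuous $A(t),B(t)$ with $f_t(A(t),B(t))\le5\varepsilon$, and to put $Z=B^\top B$.

All the sets $\{f_t\le5\varepsilon\}$ lie in the compact set $\mathcal K=\{\|A\|_F^2+\|B\|_F^2\le5d\}$. Put $\eta=\varepsilon/(2\psi+2)$. Choose a locally finite open cover of $T$, with each point in at most $\psi+1$ sets, such that $|f_t-f_{t'}|\le\eta$ on $\mathcal K$ whenever $t$ and $t'$ lie in a common set. The nerve of this cover has dimension at most $\psi$. For each simplex $\sigma$ of the nerve, pick a point $t_\sigma$ in the intersection of the corresponding sets.

We define a map $\Phi$ from the nerve to $\mathcal K$, by induction on the skeleta, so that on each $j$-simplex $\sigma$,
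$$f_{t_\sigma}\circ\Phi\le4\varepsilon+(2j+1)\eta .$$
If $\tau$ is a proper face of $\sigma$, then $t_\tau$ and $t_\sigma$ lie in a common set of the cover. Thus $f_{t_\sigma}\circ\Phi\le4\varepsilon+2j\eta$ on the boundary of $\sigma$, and Lemma 2 gives the extension to $\sigma$.

A partition of unity maps each $t\in T$ continuously into the simplex $\sigma$ formed by the sets that contain $t$. Compose this map with $\Phi$. Since $t$ and $t_\sigma$ lie in a common set, the resulting value of $f_t$ is at most $4\varepsilon+(2\psi+2)\eta=5\varepsilon$. $\square$

**Theorem 1.** *Every $\psi$-parameter motion of $n$ points has a continuous $(1+\varepsilon)$-embedding into*
$$k=\psi+O(\varepsilon^{-2}\log n)$$
*dimensions. The embedding has the form $q_i(t)=A(t)p_i(t)$ for a continuous matrix $A(t)$.*

**Proof:** Apply Lemma 4(a), with $\varepsilon/20$ in place of $\varepsilon$, to the $\binom n2$ vectors $(p_i-p_j)/\|p_i-p_j\|$. Then divide $A$ by $\sqrt{1-\varepsilon/4}$. $\square$

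**Remark.** If $T$ is a smooth manifold, then $A(t)$ can be made smooth by uniform approximation, so the image is as smooth as the motion. If points may collide, use the vectors $(p_i-p_j)/\max\{\zeta,\|p_i-p_j\|\}$ for any $\zeta>0$. This preserves all distances that are at least $\zeta$, in a dimension independent of $\zeta$.

## 4 Better Embedding of Shapes

Lemma 4(b) handles about $k\theta$ parameters, at the price of a correction $Z$ of small trace. The correction may have large rank, but it has few large eigenvalues. We keep those and treat the rest recursively.

**Lemma 5.** *Under the assumptions of Lemma 4, there is a continuous PSD matrix $X(t)$ such that, for all $i,t$,*
$$\big|v_i^\top Xv_i-\|v_i\|^2\big|\le\varepsilon\qquad\text{and}\qquad\operatorname{rank}X=O\big(\sqrt\psi\,\log(2/\varepsilon)+\varepsilon^{-2}\log(2N)\big).$$

**Proof:** Put $\theta=\lceil\sqrt{\psi+1}\rceil$, $J=\lceil\log_2(2/\varepsilon)\rceil$, and $\varepsilon_j=(3/2)^j\varepsilon/40$. We construct continuous matrices $S_j$ with $0\preceq S_j\preceq2^{-j}I$, starting from $S_0=I$.

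For $j<J$, apply Lemma 4(b) with accuracy $\varepsilon_j$ to the vectors $2^{j/2}S_j^{1/2}v_i$. We obtain a matrix $A$ with $\theta+O(\varepsilon_j^{-2}\log(2N))$ rows, and a matrix $Z$ of trace at most $5\theta$. Write $Z=Z'+Z''$, where $Z'$ is the positive part of $Z-I/2$. Both summands are continuous, $\operatorname{rank}Z'\le10\theta$, and $0\preceq Z''\preceq I/2$. Set
$$X_j=S_j^{1/2}(A^\top A+Z')S_j^{1/2},\qquad S_{j+1}=S_j^{1/2}Z''S_j^{1/2}.$$
Then $S_{j+1}\preceq S_j/2$, and
$$\big|v_i^\top(X_j+S_{j+1}-S_j)v_i\big|\le5\varepsilon_j2^{-j}=(3/4)^j\varepsilon/8 .$$

Let $X=\sum_{j<J}X_j$. These errors add up to at most $\varepsilon/2$, and $S_J\preceq(\varepsilon/2)I$, which proves the first claim. The rank of $X$ is $O(\theta J+\sum_j\varepsilon_j^{-2}\log(2N))$, which proves the second. $\square$

**Theorem 2.** *Every $\psi$-parameter motion of $n$ points has a shape $(1+\varepsilon)$-embedding into $O(\sqrt\psi\,\log(2/\varepsilon)+\varepsilon^{-2}\log n)$ dimensions.*

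**Proof:** Apply Lemma 5, with accuracy $\varepsilon/4$, to the normalized differences of the points. The points $X(t)^{1/2}p_i(t)/\sqrt{1-\varepsilon/4}$ have the required distances, and these distances are continuous. For each $t$, the points lie in a subspace of dimension $\operatorname{rank}X(t)$, which we map isometrically into $\mathbb R^k$. $\square$

## 5 Embedding of All Point Sets at Once

We now treat the universal motion. Identify each $\Delta\in\mathcal E_n$ with the vector $x=(\ln\Delta_{ij})_{i<j}\in\mathbb R^N$, where $N=\binom n2$. Put $r=2\ln n\ge2$, so that
$$\|x\|_\infty\le\|x\|_r\le e\|x\|_\infty .$$

**Definition 2.** An *$(R,\psi)$-code* consists of a parameter space $T$ with $\dim T\le\psi$ and continuous maps $\beta:\mathcal E_n\to T$ and $c:T\to\mathbb R^N$, such that $\|x-c(\beta(x))\|_r\le R$ for all $x\in\mathcal E_n$.

We start from a crude code and refine it repeatedly. Each refinement uses a net, whose size is controlled by the static JL lemma.

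**Lemma 6.** *Let $0<\eta\le1$, and let $\mathcal S\subseteq\mathcal E_n$ have all pairwise $\ell_\infty$-distances in $[\eta,R]$. Then*
$$\log|\mathcal S|=O\big(n\eta^{-2}\log n\cdot(R+\log(2/\eta))\big).$$

**Proof:** By Lemma 1, each metric in $\mathcal S$ is realized, within a factor $e^{\pm\eta/4}$, by a tuple $Y=(y_1,\dots,y_n)$ in $\mathbb R^k$. Here $y_n=0$ and $k=O(\eta^{-2}\log n)$. Fix $\Delta\in\mathcal S$, and give such tuples the norm $\max_{i<j}\|y_i-y_j\|/\Delta_{ij}$.

Each chosen tuple has norm at most $e^{R+1}$. For any two of them, the lengths of some pair $ij$ differ by a factor of at least $e^{\eta/2}$, and both lengths are at least $e^{-R-1}\Delta_{ij}$. So the tuples are at distance at least $\eta e^{-R-1}/2$. Comparing volumes gives $|\mathcal S|\le(1+4e^{2R+2}/\eta)^{nk}$. $\square$

The *Mazur map* $M:\mathbb R^N\to\mathbb R^N$ replaces each coordinate $a$ by $\operatorname{sign}(a)|a|^{r/2}$. It is a homeomorphism. On the ball $\|a\|_r\le1+1/r$ it satisfies
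$$\|M(a)\|\le2,\qquad\|M(a)-M(a')\|\le r\|a-a'\|_r.\tag{4}$$
The second inequality follows by differentiating and applying Hölder's inequality. We also need the following inequality, valid for all $a,\hat a\in\mathbb R^N$:
$$\|a-\hat a/r\|_r^r\le e^{-1/2}\|a\|_r^r+4e\,\|M(a)-M(\hat a)\|^2.\tag{5}$$
It suffices to check (5) in one coordinate. If $\hat a$ lies between $a/2$ and $2a$, the left side is at most $(1-\frac1{2r})^r|a|^r\le e^{-1/2}|a|^r$. Otherwise $|M(a)-M(\hat a)|\ge\frac12\max\{|M(a)|,|M(\hat a)|\}$, while the left side is at most $e\max\{|a|,|\hat a|\}^r$.

**Lemma 7.** *Suppose that there is an $(R,\psi)$-code with $\varepsilon\le R\le e\ln n$. Then there is a $\big((3/4)^{1/r}R,\ \psi+O(\sqrt\psi+H_R)\big)$-code, where*
$$H_R=nr^3R^{-2}\big(R+\log(r/\varepsilon)\big).$$

**Proof:** Let $(T,\beta,c)$ be the given code, and put $\delta=1/40$.

*The net.* Let $\mathcal N$ be a maximal subset of $\mathcal E_n$ with pairwise $\ell_r$-distances at least $\delta R/r$. By Lemma 6, each point of $\mathcal N$ has at most $e^{O(H_R)}$ others within distance $3R$. Color $\mathcal N$ greedily with $e^{O(H_R)}$ colors, so that points within distance $3R$ get different colors.

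Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,1+\delta/r]$ and zero on $[1+1/r,\infty)$. For each color $\gamma$ and each $t\in T$, define
$$u_\gamma(t)=\sum_{z\in\mathcal N\text{ of color }\gamma}\chi\Big(\frac{\|z-c(t)\|_r}R\Big)\,M\Big(\frac{z-c(t)}R\Big).$$
At most one term is nonzero. Thus $u_\gamma$ is continuous and $\|u_\gamma\|\le2$. Let $C(t)$ be the convex hull of the vectors $u_\gamma(t)$.

Apply Lemma 5, with accuracy $\delta^2/32$, to all the vectors $(u_\gamma-u_{\gamma'})/4$. We obtain a continuous PSD matrix $X(t)$ of rank $O(\sqrt\psi+H_R)$. Let $Q$ be the quadratic form of $X(t)-I$. A difference of two points of $C(t)$ has the form $\sum\alpha_\gamma u_\gamma$, with $\sum\alpha_\gamma=0$ and $\sum|\alpha_\gamma|\le2$. For such coefficients,
$$Q\Big(\sum_\gamma\alpha_\gamma u_\gamma\Big)=-\frac12\sum_{\gamma,\gamma'}\alpha_\gamma\alpha_{\gamma'}\,Q(u_\gamma-u_{\gamma'}).$$
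Consequently,
$$\|u-u'\|^2\le\|X(t)^{1/2}(u-u')\|^2+\delta^2\qquad\text{for all }u,u'\in C(t).\tag{6}$$

*The new parameter space.* Let $T'=\{(t,y): t\in T,\ y\in\operatorname{range}X(t)\}$. Consider the closed subset of $T$ on which $X$ has rank at most $j$ and a specified $j\times j$ principal minor is at least $1/i$. Countably many such sets cover $T$. Over each of them, the $j$ specified columns form a continuous basis of the range, so the corresponding closed part of $T'$ is a product with $\mathbb R^j$. Hence $\dim T'\le\psi+O(\sqrt\psi+H_R)$.

*The encoder.* Let $(\varphi_z)_{z\in\mathcal N}$ be a partition of unity on $\mathcal E_n$, subordinate to the open $\ell_r$-balls of radius $\delta R/r$ around the net points. Given $x$, put
$$t=\beta(x),\qquad a=\frac{x-c(t)}R,\qquad\tilde u=\sum_z\varphi_z(x)\,M\Big(\frac{z-c(t)}R\Big).$$
Since $\|a\|_r\le1$, the cutoff $\chi$ equals one for every $z$ that contributes. So $\tilde u\in C(t)$, and $\|\tilde u-M(a)\|\le\delta$ by (4). Define $\beta'(x)=(t,X(t)^{1/2}\tilde u)$.

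*The decoder.* For $(t,y)\in T'$, let $\hat u$ minimize $\|X(t)^{1/2}u-y\|^2+\delta^2\|u\|^2$ over $u\in C(t)$. The minimizer is unique and the compact set $C(t)$ varies continuously, so $\hat u$ is continuous in $(t,y)$. Define
$$c'(t,y)=c(t)+(R/r)\,M^{-1}(\hat u).$$

Suppose that $(t,y)=\beta'(x)$. Comparing $\hat u$ with $\tilde u$ gives $\|X(t)^{1/2}(\hat u-\tilde u)\|^2\le4\delta^2$. By (6), $\|\hat u-\tilde u\|^2\le5\delta^2$, and thus $\|\hat u-M(a)\|\le4\delta$. Now (5) yields
$$\|x-c'(\beta'(x))\|_r^r\le(e^{-1/2}+64e\delta^2)R^r\le\tfrac34R^r.\qquad\square$$

The square root in Lemma 5 is essential here. With Lemma 4(a) in its place, each refinement would double $\psi$.

**Lemma 8.** *There is an $(\varepsilon,\psi)$-code with $\psi=O\big(n\varepsilon^{-2}\log^4n\cdot\log(\varepsilon^{-1}\log n)\big)$.*

**Proof:** For a metric $\Delta$, let $U_{ij}$ be the minimum, over all paths from $i$ to $j$, of the length of the longest edge. It is continuous in $\Delta$, and $U_{ij}\le\Delta_{ij}\le nU_{ij}$. Each $U_{ij}$ is the length of an edge of a minimum spanning tree. So the vector $(\ln U_{ij})$ has at most $n-1$ distinct coordinates, and such vectors form a finite union of linear subspaces of dimension at most $n-1$. This gives an $(e\ln n,\,n-1)$-code.

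Apply Lemma 7 until the error is at most $\varepsilon$. This takes $L=O(r\log(r/\varepsilon))$ steps. The errors form a geometric sequence with ratio $(3/4)^{1/r}$, so the quantities $H_R$ add up to $H=O(n\varepsilon^{-2}r^4\log(r/\varepsilon))$. The final dimension bound satisfies $\psi\le n+O(H+L\sqrt\psi)$. Hence $\psi=O(H+L^2)=O(H)$. $\square$

**Theorem 3.** *There is a continuous map $\Phi:\mathcal E_n\to\mathcal E_n$ such that, for every $\Delta$, we have $\Delta_{ij}\le\Phi(\Delta)_{ij}\le(1+\varepsilon)\Delta_{ij}$ for all $i,j$, and $\Phi(\Delta)$ is realizable in*
$$O\Big(\varepsilon^{-1}\log(2/\varepsilon)\cdot\sqrt n\,\log^2n\,\sqrt{\log(\varepsilon^{-1}\log n)}\Big)$$
*dimensions.*

**Proof:** If $\varepsilon<n^{-1/2}$, take the identity. Otherwise put $\varepsilon'=\varepsilon/20$, take the $(\varepsilon',\psi)$-code of Lemma 8, and replace $T$ by $\beta(\mathcal E_n)$. The open sets $\{t:\|c(t)-z\|_\infty<2\varepsilon'\}$, for $z\in\mathcal E_n$, cover $T$. Use a locally finite partition of unity for this cover to average the squares of the metrics $z$. This gives a continuous Euclidean metric $\Delta(t)$ with $\|\ln\Delta(t)-c(t)\|_\infty\le2\varepsilon'$. Therefore
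$$\|\ln\Delta(\beta(x))-x\|_\infty\le3\varepsilon'\qquad\text{for all }x\in\mathcal E_n.$$

Realize $\Delta(t)$ as a $\psi$-parameter motion, and apply Theorem 2 with accuracy $\varepsilon'$. Compose the result with $\beta$ and scale it by $e^{3\varepsilon'}$. The distortion is at most $e^{6\varepsilon'}(1+\varepsilon')\le1+\varepsilon$. The dimension is $O(\sqrt\psi\log(2/\varepsilon)+\varepsilon^{-2}\log n)$, and the second term is absorbed because $\varepsilon\ge n^{-1/2}$. $\square$

## 6 Lower Bounds

Each construction below may use fewer than $n$ points. The remaining points are placed at fixed unit vectors in new coordinates. Every lower bound in this section also applies to the universal motion.

### 6.1 Continuous coordinates

Fix $D\ge1$ and $s\ge2$, and put $\zeta=1/(5D\sqrt s)$. Let $\mathbb S$ be the $(s-2)$-sphere of unit vectors in $\mathbb R^s$ whose coordinates sum to zero. For $u\in\mathbb S$, define the nearly collinear points
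$$p_j(u)=(u_j\,u,\ \zeta\mathbf e_j)\in\mathbb R^s\times\mathbb R^s,\qquad j=1,\dots,s,\tag{7}$$
where $\mathbf e_j$ is the $j$th unit vector. Since $p_j(u)=p_j(-u)$, this is a motion over the projective space $\mathbb{RP}^{s-2}$.

Let $\varphi_j(u)$ be the weights, summing to one, that are proportional to $(\zeta+u_j-\max_iu_i)_+$. For a $D$-embedding $q_1,\dots,q_s$ of the points (7), define
$$F(u)=\sum_j\big(\varphi_j(u)-\varphi_j(-u)\big)q_j .$$

**Lemma 9.** *$F(u)\ne0$.*

**Proof:** Let $u_i$ and $u_{i'}$ be the largest and smallest coordinates of $u$. Then $\|q_i-q_{i'}\|\ge u_i-u_{i'}\ge1/\sqrt s$. If $\varphi_j(u)>0$, then $\|p_j-p_i\|\le2\zeta$, so $\|q_j-q_i\|\le2D\zeta$. The same holds for $-u$ and $i'$. Hence $\|F(u)\|\ge1/\sqrt s-4D\zeta>0$. $\square$

**Theorem 4.** *For every $D\ge1$, there is a $\psi$-parameter motion of $n$ points whose continuous $D$-embeddings all have dimension at least $\min\{\psi+1,n-1\}$.*

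**Proof:** Use (7) with $s=\min\{\psi+2,n\}$. For a continuous embedding into $\mathbb R^k$, the map $F:\mathbb S\to\mathbb R^k$ is continuous and odd. It has no zero, so the Borsuk-Ulam theorem gives $k\ge s-1$. $\square$

### 6.2 Continuous shapes

For shapes we use several independent copies of a motion, and find a parameter at which their images span orthogonal directions. Let $\mathbb G(m,N)$ be the Grassmannian of $m$-dimensional subspaces of $\mathbb R^N$. On $\mathbb G(m,N)^b$, let $E_1,\dots,E_b$ be the tautological bundles of the $b$ factors.

**Lemma 10.** *If $N\ge mb$, then every continuous section of $\bigoplus_{i<j}E_i\otimes E_j$ has a zero.*

**Proof:** It suffices to show that the top Stiefel-Whitney class $\prod_{i<j}w_{m^2}(E_i\otimes E_j)$ is nonzero [20]. In the Künneth decomposition, consider its component of degree $m^2(b-i)$ in the $i$th factor, for all $i$.

The first factor occurs in only $b-1$ classes of the product, each of degree $m^2$. So each of them must contribute its component that lies entirely in the first factor. That component is $w_m(E_1)^m$, as one sees by restricting the other factor to a point. Repeating this argument for $i=2,3,\dots$ shows that the chosen component is
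$$\prod_iw_m(E_i)^{m(b-i)}.$$
This is nonzero because $m(b-i)\le N-m$ and $w_m^{N-m}\ne0$ on $\mathbb G(m,N)$. For the last fact, note that the orthogonal projections of $N-m$ coordinate vectors onto a subspace vanish together at exactly one subspace, and do so transversally. $\square$

We also use a simple observation. If $\sum_j\alpha_j=\sum_j\alpha'_j=0$, then
$$\Big\langle\sum_j\alpha_jq_j,\ \sum_l\alpha'_lq_l\Big\rangle=-\frac12\sum_{j,l}\alpha_j\alpha'_l\|q_j-q_l\|^2.\tag{8}$$
For a shape embedding, such inner products are therefore continuous whenever the coefficients are.

**Theorem 5.** *For every $D\ge1$, there is a $\psi$-parameter motion of $n$ points whose shape $D$-embeddings all have dimension at least $\lfloor\sqrt{\min\{\psi,n\}}\rfloor-1$.*

**Proof:** Let $b$ be the stated bound, and assume $b\ge2$. Place $b$ copies of (7), with $s=b+1$, in orthogonal subspaces, and give them independent parameters $\pm u^1,\dots,\pm u^b$. This uses $b(b+1)\le n$ points. The parameter space is $\mathbb G(1,b)^b$, which has dimension $b(b-1)\le\psi$.

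Let $F_i$ be the vector $F(u^i)$ of the $i$th copy. The tensor $\langle F_i,F_j\rangle\,u^i\otimes u^j$ does not depend on the signs of $u^i$ and $u^j$, and it is continuous by (8). By Lemma 10, at some parameter the vectors $F_1,\dots,F_b$ are pairwise orthogonal. They are nonzero by Lemma 9. $\square$

### 6.3 A logarithmic factor is necessary

We next replace the lines of the last construction by subspaces of logarithmic dimension. This requires a small set of vectors whose projection onto every such subspace is well spread. Estimates of this kind are familiar in projection pursuit [5].

We use standard Gaussian facts; see, e.g., [22]. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and it exceeds its mean by $h$ with probability at most $e^{-h^2/2}$. An $M\times N$ standard Gaussian matrix with $M\ge N$ has operator norm at most $3\sqrt M$ with probability at least $1-e^{-M/2}$.

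**Lemma 11.** *For every $0<\eta<1$ there is a constant $C\ge\eta^{-2}$ with the following property. If $m\ge C$ and $N\ge C^m$, then there are $M\le CN$ vectors $g_j\in\mathbb R^N$ such that, for every $E\in\mathbb G(m,N)$,*
$$\mathbf E\min_j\|\xi-P_Eg_j\|\le9\eta\sqrt m .$$
*Here $\xi$ is a standard Gaussian vector in $E$, and $P_E$ is the orthogonal projection onto $E$.*

**Proof:** Take $M=\lfloor CN\rfloor$ independent standard Gaussian vectors. For an $N\times m$ matrix $U$ with orthonormal columns, let $\omega(U)$ be the transportation ($W_1$) distance between the empirical measure of the vectors $U^\top g_j$ and the standard Gaussian measure on $\mathbb R^m$. It suffices to have $\omega(U)\le9\eta\sqrt m$ for all $U$.

Fix $U$. Round both measures to an $\eta\sqrt m$-net $S$ of the ball of radius $2\sqrt m$, where $|S|\le(5/\eta)^m$. Each rounding has expected cost at most $\eta\sqrt m+1\le2\eta\sqrt m$. The rounded measures have expected total variation distance at most $\frac12\sqrt{|S|/M}$, and $S$ has diameter at most $4\sqrt m$. So $\mathbf E\,\omega(U)\le5\eta\sqrt m$ when $C$ is large. Since $\omega(U)$ is an $M^{-1/2}$-Lipschitz function of $(g_1,\dots,g_M)$,
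$$\Pr[\omega(U)>6\eta\sqrt m]\le e^{-\eta^2mM/2}.$$

The matrices $U$ have an $\eta$-net in the operator norm with at most $(3/\eta)^{Nm}$ elements. For large $C$, with positive probability $\omega\le6\eta\sqrt m$ on this net and $\frac1M\sum_jg_jg_j^\top\preceq9I$. The latter condition gives $|\omega(U)-\omega(U')|\le3\|U-U'\|_F$. This is at most $3\eta\sqrt m$ when $U'$ is the net point nearest to $U$. $\square$

**Theorem 6.** *For every $1\le D<\sqrt2$ there is a constant $c_D>0$ such that some $\psi$-parameter motion of $n$ points has no shape $D$-embedding of dimension less than $c_D\sqrt{\min\{\psi,\,n\log n\}}$.*

**Proof:** Choose $\eta$ small in terms of $D$, and take $C$ from Lemma 11. Let $N=\lfloor c\sqrt{\min\{\psi,n\log n\}}\rfloor$ for a small $c=c(D)$. We may assume that $N$ exceeds any given constant. Put $m=\lfloor\log_CN\rfloor$ and $b=\lfloor N/m\rfloor$.

A *block* with parameter $E\in\mathbb G(m,N)$ consists of the points $p_j=(P_Eg_j,\mathbf e_j)\in\mathbb R^N\times\mathbb R^M$. Place $b$ blocks with independent parameters in orthogonal subspaces. There are at most $CN^2/m\le n$ points and at most $N^2\le\psi$ parameters. Suppose that this motion has a shape $D$-embedding into $\mathbb R^k$.

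Consider one block, with images $q_j$. For $x\in E$, let $\rho(x)$ be the distance from $(x,0)$ to the nearest $p_j$. By Lemma 11 and the variance bound,
$$\big(\mathbf E(\rho(\xi)+1)^2\big)^{1/2}\le9\eta\sqrt m+3\le12\eta\sqrt m.\tag{9}$$
Let $\varphi_j(x)$ be the weights, summing to one, that are proportional to $(\rho(x)+1-\|(x,0)-p_j\|)_+$. Define
$$h(x)=\sum_j\varphi_j(x)q_j,\qquad L=\mathbf E[h(\xi)\xi^\top]:E\to\mathbb R^k.$$

We claim that $\operatorname{rank}L=\Omega_D(m)$. By Kirszbraun's theorem, the map $p_j\mapsto q_j$ extends to a $D$-Lipschitz map on the whole space. Let $\tilde h$ be its restriction to $E$, and put
$$\tilde L=\mathbf E[\tilde h(\xi)\xi^\top]=\mathbf E\,\nabla\tilde h(\xi).$$
The operator norm of $\tilde L$ is at most $D$. Since $\|h-\tilde h\|\le D(\rho+1)$ pointwise, Bessel's inequality and (9) give $\|L-\tilde L\|_F\le12D\eta\sqrt m$.

Comparing $x$ and $x'$ with their nearest points in the block gives
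$$\|\tilde h(x)-\tilde h(x')\|\ge\|x-x'\|-(1+D)(\rho(x)+\rho(x')).$$
Apply this to two independent Gaussian vectors and use (9). The total variance $V$ of $\tilde h(\xi)$ is then at least $(1-O(\eta))m$.

In the Hermite expansion of $\tilde h$, the part of degree $j$ contributes $j$ times its variance to $\mathbf E\|\nabla\tilde h\|_F^2$. The part of degree one has variance $\|\tilde L\|_F^2$. Hence
$$2V-\|\tilde L\|_F^2\le\mathbf E\|\nabla\tilde h\|_F^2\le D^2m.$$
On the other hand, splitting $E$ into $\ker L$ and its orthogonal complement gives
$$\|\tilde L\|_F^2\le D^2\operatorname{rank}L+\|L-\tilde L\|_F^2 .$$
Together these inequalities show that $D^2\operatorname{rank}L\ge(2-D^2-O(\eta))m$, which proves the claim.

Finally, $L=\sum_jq_j\alpha_j^\top$, where the vectors $\alpha_j=\mathbf E[\varphi_j(\xi)\xi]\in E$ depend continuously on $E$ and sum to zero. Let $L_i$ be the map of the $i$th block. By (8), $L_i^\top L_j$ is a continuous section of $E_i\otimes E_j$. By Lemma 10, at some parameter the ranges of $L_1,\dots,L_b$ are pairwise orthogonal. Thus $k=\Omega_D(mb)=\Omega_D(N)$. $\square$

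## 7 Conclusions

The cost of continuity in the JL lemma is governed by the number of parameters of the motion. It is linear in that number for coordinates and grows as its square root for shapes. In the second case it stops growing near $\sqrt n$.

The results extend to the time-varying metric spaces considered in [1]. Bourgain's embedding [7] has distortion $O(\log n)$, and its coordinates are distances to subsets, with weights that do not depend on the metric. It is therefore continuous in the metric. By Theorem 1, every continuous $\psi$-parameter family of $n$-point metrics embeds continuously into $\mathbb R^{\psi+O(\log n)}$ with distortion $O(\log n)$.

Several questions remain open. Our upper bounds are existential, and we have bounded neither the time to construct the maps nor their moduli of continuity. Theorems 3 and 6 differ by a factor of $\log^{3/2+o(1)}n$. We also do not know whether the factor $\log(2/\varepsilon)$ in Theorem 2 is needed, or whether Theorem 6 remains true for every fixed distortion.
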